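# The gain from random walk parameter perturbations on likelihood ridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated filtering and smoothing algorithms maximize the likelihood of a partially observed Markov process by perturbing its parameters inside a particle filter. Nguyen and Ionides (2017) suggested that random walk perturbations outperform white noise because they search the parameter space during each pass through the data. We determine the size of this advantage on a class of models whose log weights follow, up to a bounded error, a surface that can be climbed along ridges. Suppose there are $d\ge3$ parameters, $N$ observations and $J$ particles, with $J$ at least polylogarithmic. The minimax number of passes needed to halve a large log likelihood shortfall, $R$ per observation, has order $1+R/(NJ)^{1/(d-1)}$ for white noise algorithms. For unrestricted algorithms it has order $1+R/(NJ^{1/(d-1)})$, and this is attained by a random walk filter that returns one of its particles. One random walk pass can therefore be worth order $N^{(d-2)/(d-1)}$ white noise passes, and no perturbation scheme has a better worst-case order on this class. The lower bounds allow exact derivatives of every order. For $d\ge4$, an example using order $N\log N$ particles retains a polynomial advantage when the initial shortfall is at most one unit per observation.

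**Keywords** Iterated smoothing; Iterated filtering; Sequential Monte Carlo; Likelihood ridge; Lower bound

## 1 Introduction

Partially observed Markov process (POMP) models are often specified by a simulator, with no usable formula for the transition density. Their likelihood can still be maximized by giving each particle in a filter its own randomly perturbed parameter. The iterated filtering algorithm IF1 (Ionides et al. 2006, 2011) perturbs by a random walk and estimates the score. Doucet et al. (2013) used white noise and smoothing to estimate both the score and the observed information. Nguyen and Ionides (2017) called the resulting Newton method IS1, and proposed a random walk counterpart, IS2. Their error bounds for IS2 have the same order in the perturbation scale as those for IS1, yet IS2 did much better in their experiments. They suggested that a random walk allows the parameter to travel during a filtering pass, whereas white noise keeps it near a fixed center.

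The available theory does not test this explanation. Ionides et al. (2015) proved convergence of a random walk algorithm, IF2, and Chen et al. (2024) established consistency for general artificial parameter dynamics. Tan et al. (2024) proved local convergence of a gradient method, which they initialize with IF2 because gradient search alone often fails in their experiments. To our knowledge, no earlier result shows that a random walk can do something that every white noise algorithm cannot, or limits what a better perturbation scheme could achieve.

This paper makes three contributions. First, for the class of models in Sect. 2, with $d\ge3$ and mild lower bounds on $J$ and $R$, we find the minimax number of passes up to constants, both for white noise and for unrestricted algorithms. The ratio reaches order $N^{(d-2)/(d-1)}$, and a random walk filter is optimal among all algorithms. For $d=2$ the ratio is at most logarithmic. Second, we show that isotropic Gaussian autoregressive perturbations with memory $L$ improve the white noise minimax rate by at most a factor $L$, up to logarithms. Third, we construct a weakly identified model in which a polynomial advantage remains for $d\ge4$, although the log likelihood per observation rises by at most one unit between the starting point and the maximum. Our lower bounds allow any parameter update. Our random walk upper bounds use the filtering stage shared by IS2 and IF2 and return a particle, so they do not analyze the Newton update of IS2.

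Our lower bound builds on the literature on local search. Hiding an optimum at the end of a path, on a surface that elsewhere leads back to its start, follows Aldous (1983) and Vavasis (1993). Bubeck and Mikulincer (2020) used the unpredictable paths of Benjamini et al. (1998) for this purpose, and our multiscale curve resembles the construction of Häggström and Mossel (1998). The closest work is Brânzei and Li (2022), who studied local search on a bounded grid with $Q$ queries per round. The length scale $Q^{1/(d-1)}$ and the idea of bounding the average progress per round appear there. For polynomially many rounds their bounds match when $d\ge5$. Our problem involves a directed curve in unbounded space, for which we obtain matching bounds from $d=3$. Related round complexity results are given by Zhou et al. (2025) and Brânzei et al. (2026). Our weakly identified example exploits the cube root law for the speed of a population on a fitness gradient (Tsimring et al. 1996; Cohen et al. 2005; Roberts and Schweinsberg 2021), and we prove directly the finite particle bound that we need.

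Section 2 defines the models and algorithms. Section 3 gives a lower bound for a general search problem, and Sect. 4 applies it to filtering and supplies matching algorithms. Section 5 presents the weakly identified example, and Sect. 6 concludes. Proofs are collected in the appendix.

## 2 Notation and problem definition

A POMP model has initial density $\mu(x_0;\theta)$, transition densities $f_n(x_n|x_{n-1};\theta)$ and measurement densities $g_n(y_n|x_n;\theta)$, for $1\le n\le N$. The data $y^*_{1:N}$ are fixed, and $\ell(\theta)$ is their log likelihood. We take $\theta\in\mathbb R^d$ with $d\ge2$ and write

$$k=d-1,\qquad \theta=(t,z)\in\mathbb R\times\mathbb R^k .$$

The Euclidean norm is $|\cdot|$. We also use its smooth version $\langle v\rangle=(1+|v|^2)^{1/2}-1$, which lies between $|v|-1$ and $|v|$.

A *pass* visits the times $n=0,\dots,N$ in order and uses $J$ parameter values at each time. For the lower bounds, we give the algorithm far more information than a simulator provides. Whenever it uses a value $\theta$, it is told the functions $\mu$, $f_{1:N}$ and $g_{1:N}$ at every parameter within distance one of $\theta$. In particular, it learns $\ell(\theta)$ and all derivatives of $\ell$ at $\theta$. Computation is free. After a fixed number $M\ge1$ of passes, it outputs any point $\hat\theta$.

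- An *unrestricted algorithm* may choose the $J$ values at time $n$ using everything learned before that time. Examples are IF1, IF2 and IS2.
- A *white noise algorithm* generates all $(N+1)J$ values at the start of the pass. Their joint distribution is arbitrary and may depend on all earlier passes. Examples are IS1, its reduced version RIS1, and finite difference methods.

The algorithms in our upper bounds only simulate from $\mu$ and $f_n$ and evaluate $g_n$.

We consider models equipped with a measurable function $H:\mathbb R^d\to[0,\infty)$ and constants $b\ge0$, $R\ge8$ and $\lambda$ satisfying two conditions.

**Assumption 1** For all $n$, $\theta$ and $x'$, and for $f_n(\cdot|x';\theta)$-almost every $x$,

$$\big|\log g_n(y_n^*|x;\theta)+H(\theta)\big|\le b .$$

**Assumption 2** We have $H(0)\le R$. Whenever $H(\theta)\le h$ and $\lambda\le s\le h/2$,

$$\operatorname{vol}\{\theta':|\theta'-\theta|\le\lambda s,\ H(\theta')\le h-s\}\ge s/\lambda .$$

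Assumption 1 gives $|\ell(\theta)+NH(\theta)|\le Nb$, so $H$ is the negative log likelihood per observation up to an error $b$. For example, let $X_n=H(\theta)+\varepsilon_n$ with $|\varepsilon_n|\le1$, observed with standard Laplace error. The assumption then holds with $b=1+\log2+\max_n|y^*_n|$.

Assumption 2 says that an improvement of size $s$ is available within distance of order $s$, on a set of volume at least of order $s$. This is what a ridge of unit width and unit slope provides. The ridge may curve, and no concavity is required.

Let $\mathcal M(R,b)$ be the class of such models. An algorithm *succeeds* if $H(\hat\theta)\le R/2$ with probability at least $3/4$ for every model in the class. It may depend on $R$, $b$ and $\lambda$. Throughout, $\lambda$ is fixed and exceeds a constant $\lambda_0(d)\ge32$ supplied by Lemma 1. Positive constants $c,C$ depend only on $d$ and $\lambda$, and $\asymp$ denotes equality up to such constants. We put

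$$\Lambda=1\ \text{ if } d\ge3,\qquad \Lambda=\log R\ \text{ if } d=2 .$$

## 3 Batched search and a hidden ridge

Let $\Gamma$ be the set of smooth 1-Lipschitz curves $\gamma:\mathbb R\to\mathbb R^k$ that vanish on $(-\infty,0]$. For $\theta=(t,z)$, write $u=z-\gamma(t)$ for the displacement from the curve. A *ridge family* is a collection of functions $\theta\mapsto\Phi(\theta,u)$ indexed by $\gamma\in\Gamma$, where $\Phi$ is known and

$$\Phi(\theta,u)=\Phi_\infty(\theta)\quad\text{for }|u|\ge4 .$$

Thus the curve can be detected only from nearby. The target of the search is

$$A_\gamma=\{(t,z):t\ge R/4,\ |z-\gamma(t)|\le4\}.$$

A *probe* of radius $\rho\ge1$ reveals the function on a closed ball of that radius, at cost $\rho^k$. A *$(K,Q)$-search* makes $K$ batches of probes, each of total cost at most $Q$, and then outputs a point. Each batch may depend on the answers to earlier batches and on independent random numbers.

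**Theorem 1** *Let $R\ge8$ and $Q\ge1$. There is a random $\gamma\in\Gamma$ such that, for any ridge family, every $(K,Q)$-search with*

$$1\le K\le \frac{cR}{\Lambda Q^{1/k}}$$

*outputs a point of $A_\gamma$ with probability at most $1/10$.*

*Proof* See the appendix.

To obtain a statistical model, fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1/2,1/2]$, $\chi=0$ outside $(-1,1)$ and $|\chi'|\le3$. Put $\kappa(u)=\chi(|u|/4)$ and

$$H_\gamma(\theta)=\kappa(u)\,\langle(t-R,u)\rangle+\{1-\kappa(u)\}\,(R+\langle\theta\rangle).\tag{1}$$

These functions form a ridge family. Each is smooth and has a unique, nondegenerate minimum of zero at $(R,\gamma(R))$.

**Lemma 1** *There is a $\lambda_0(d)\ge 32$ such that every $H_\gamma$ satisfies Assumption 2 when $\lambda\ge\lambda_0(d)$. Moreover, $H_\gamma>R/2$ outside $A_\gamma$.*

*Proof* See the appendix.

Take independent binary observations with success probability $e^{-H_\gamma(\theta)}$, and data $y_n^*=1$ for all $n$. This is a POMP model with a single latent state, and $\ell=-NH_\gamma$. It belongs to $\mathcal M(R,b)$ for every $b\ge0$, and we use it for the lower bounds in Sect. 4. Theorem 1 applies equally to any model whose densities at $\theta$ depend on $\gamma$ only through $H_\gamma(\theta)$, such as a Gaussian autoregression with that mean.

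## 4 An optimal random walk filter

Algorithm 1 is the filtering stage of IS2 without an initial perturbation. If several passes are needed, the parameter swarm is carried from one to the next, as in IF2. A run of $T$ steps takes $\lceil T/N\rceil$ passes.

**Algorithm 1** Random walk filter

*Input:* number of particles $J$, number of steps $T$, and increment densities $\psi_1,\dots,\psi_T$.

Set $\Theta_j=0$ for $1\le j\le J$. For $i=1,\dots,T$, let $n\in\{1,\dots,N\}$ be congruent to $i$ modulo $N$ and do the following.

1. If $n=1$, draw $X_j\sim\mu(\cdot\,;\Theta_j)$ for each $j$.
2. Form proposals $\Theta_j^P$ by adding to the $\Theta_j$ independent draws from $\psi_i$.
3. Draw $X_j^P\sim f_n(\cdot|X_j;\Theta_j^P)$ and evaluate the weights $g_n(y_n^*|X_j^P;\Theta_j^P)$.
4. Draw $J$ new pairs $(X_j,\Theta_j)$ from the weighted proposals by multinomial resampling.

*Output:* the particle $\Theta_1$, or, in Sect. 5, the proposal with the largest weight over all steps.

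Let $M_{\rm WN}$, $M_{\rm all}$ and $M_{\rm RW}$ be the smallest numbers of passes with which, respectively, a white noise algorithm, an unrestricted algorithm and an instance of Algorithm 1 succeeds. The upper bounds need a lower limit on $R$ and $J$.

**Assumption 3** With $s_0=\lambda+4b+6\log(RJ)$, we have $R\ge4s_0$ and $J\ge C_0s_0^d$, where $C_0$ is a constant given in the appendix.

**Theorem 2** *For every $N$, $J$ and $b$, and every $R\ge8$,*

$$M_{\rm WN}\ge\frac{cR}{\Lambda(NJ)^{1/k}},\qquad M_{\rm all}\ge\frac{cR}{\Lambda NJ^{1/k}}.\tag{2}$$

*Under Assumption 3,*

$$M_{\rm WN}\le C\Big(1+\frac{R}{(NJ)^{1/k}}\Big),\qquad M_{\rm all}\le M_{\rm RW}\le\Big\lceil\frac CN\Big(1+\frac R{J^{1/k}}\Big)\Big\rceil .\tag{3}$$

*The first bound in (3) is attained with Gaussian white noise, and the second with increments drawn from a mixture of two centered Gaussian densities. Hence, for $d\ge3$ and under Assumption 3,*

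$$M_{\rm WN}\asymp1+\frac R{(NJ)^{1/(d-1)}},\qquad M_{\rm all}\asymp M_{\rm RW}\asymp1+\frac R{NJ^{1/(d-1)}} .$$

*Proof* See the appendix.

To see the separation, fix $b$ and $d\ge3$, and let $N$ be large. Take $J$ to be at least a large multiple of $(\log N)^d$, and $R$ to be a small multiple of $NJ^{1/(d-1)}$. One random walk pass then succeeds, while every white noise algorithm needs at least $cN^{(d-2)/(d-1)}$ passes. Under Assumption 3, the ratio $M_{\rm WN}/M_{\rm all}$ never has larger order than this. For $d=2$, it is at most $C\log R$.

The exponent has a simple explanation. A ridge occupies a fraction of order $s^{1-d}$ of a ball of radius $s$, so $Q$ simultaneous proposals can follow it for a distance of order $Q^{1/(d-1)}$. White noise spends its $NJ$ proposals in one batch. The random walk spends them in $N$ batches of size $J$, with resampling moving the center after each one.

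Better derivative estimates cannot close this gap, because exact derivatives are already allowed. In particular, Newton's method makes one probe per iteration, and so needs at least $cR/\Lambda$ iterations on the family (1).

Ordinary Gaussian increments, with scales that decrease within the pass, lose only a logarithmic factor. They also reduce the shortfall by much more than half.

**Theorem 3** *Suppose Assumption 3. There are deterministic scales $s_1\ge\dots\ge s_T$, with*

$$T\le C\big\{R\,(J^{-1}\log R)^{1/k}+\log R\big\},$$

*such that the following holds for every model in $\mathcal M(R,b)$. With probability at least $1-2R^{-2}$, Algorithm 1 with $\psi_i=\mathcal N(0,s_i^2I)$ ends with $H(\Theta_j)\le2s_0$ for all $j$.*

*Proof* See the appendix.

Fixed-lag smoothing is easiest to justify when the perturbations forget their past. It is therefore tempting to compromise between white noise and a random walk. Say that an algorithm has *memory* $L\ge1$ if it begins each pass by choosing a center $\theta$, a scale $s>0$ and a coefficient $0\le\phi\le1-1/L$, and then uses

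$$\Theta_{0,j}=\theta+sZ_{0,j},\qquad \Theta_{n,j}=\theta+\phi(\Theta_{n-1,j'}-\theta)+sZ_{n,j}.$$

Here the $Z_{n,j}$ are independent standard normal vectors. The parent $j'$ may be chosen by any rule before $Z_{n,1:J}$ are drawn.

**Theorem 4** *An algorithm with memory $L$ that succeeds on $\mathcal M(R,b)$ uses at least*

$$\frac{cR}{\Lambda\,L\,(NJ)^{1/k}\sqrt{\log(RNJ)}}$$

*passes.*

*Proof* See the appendix.

Within this family, a polynomial gain over the white noise minimax rate thus requires polynomially long memory. Table 1 collects the results.

**Table 1** Worst-case number of passes on $\mathcal M(R,b)$, for $d\ge3$ and under Assumption 3

| Perturbation | Order of the number of passes | Status |
|---|---|---|
| White noise | $1+R/(NJ)^{1/(d-1)}$ | Sharp |
| Memory $L$ | $R/\{L(NJ)^{1/(d-1)}\sqrt{\log(RNJ)}\}$ | Lower bound |
| Random walk | $1+R/(NJ^{1/(d-1)})$ | Sharp |
| Unrestricted | $1+R/(NJ^{1/(d-1)})$ | Sharp |

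## 5 A weakly identified example

The separation in Theorem 2 concerns starting values that fit very badly, so that a single observation can rank competing particles. One might suspect that the advantage disappears when the ridge is nearly flat. The next example shows that it can persist. Here $S$ bounds the initial shortfall of the whole log likelihood, summed over all $N$ observations.

**Theorem 5** *Let $d\ge3$, $N\ge2$ and $C\log N\le S\le N$. There is a family of models indexed by $\gamma\in\Gamma$, each with a smooth log likelihood having a unique nondegenerate maximum of zero and satisfying $\ell(0)\ge-S$, with the following properties.*

*(a) Run one pass of Algorithm 1 with $J\ge CN\log N$ particles and increments uniform on $[-1,1]\times\{z:|z|\le9\}$. For every $\gamma$, with probability at least $1-1/N$, the proposal $\hat\theta$ with the largest weight satisfies*

$$\ell(\hat\theta)\ge-60\,(S\log N)^{1/2}\ge -S/2 .$$

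*(b) Suppose a white noise algorithm with $J'$ particles achieves $\ell(\hat\theta)\ge-S/2$ with probability at least $3/4$ for every $\gamma$. Then its number of passes is at least*

$$\frac{c\,N^{1/2}S^{1/4}}{(\log N)^{3/4}\,(NJ')^{1/(d-1)}} .$$

*Proof* See the appendix.

Take $S=N$, and give both algorithms order $N\log N$ particles. Up to logarithms, white noise then needs $N^{3/4-2/(d-1)}$ passes to match one random walk pass. The exponent is positive for $d\ge4$.

The model is defined using the constants

$$q=\Big\lfloor\Big(\frac S{5\log N}\Big)^{1/2}\Big\rfloor,\quad\delta=\frac S{Nq},\quad\Delta=(800\delta)^{-1/2},\quad a=\frac\delta\Delta,\quad R=q\Delta .\tag{4}$$

In this example $R$ is the length of the ridge and $a$ is its slope per observation, with $aR=q\delta=S/N\le1$. Put

$$G(t)=e^{-a\langle t-R\rangle},\qquad \omega(u)=\kappa(u)e^{-a|u|^2}.$$

The observations are again independent and binary, with all $y_n^*=1$, and the success probability is

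$$g(\theta)=\omega(u)G(t)+N^{-2}\{1-\kappa(u)\}.\tag{5}$$

Selection along this ridge is too weak to act in a single step. The proof shows that it accumulates, advancing the swarm a distance $\Delta$ in at most order $\Delta^2\log N$ steps.

## 6 Conclusion

We have shown that searching within a pass, the mechanism proposed by Nguyen and Ionides (2017), can give a polynomial advantage over every white noise algorithm. On the class $\mathcal M(R,b)$, for $d\ge3$ and under Assumption 3, this advantage is also the end of the line: no other perturbation scheme or derivative estimator improves the worst-case number of passes by more than a constant factor.

These results concern the approach to the maximum along a ridge. They do not address the final convergence near a well conditioned maximum, where derivative estimates may be preferable. Our constants are large and grow with $d$, so the bounds describe orders of growth and do not predict the performance on a particular benchmark. We have not determined whether the averaging in the IS2 update retains the full advantage of its filtering stage, whether the logarithm for $d=2$ is necessary, or whether the exponent in Theorem 5 is the best possible.

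## Appendix: Proofs

### Proof of Theorem 1

Put $r=C_1\Lambda Q^{1/k}$, where $C_1\ge1$ is chosen below. Every probe then has radius at most $r$. With $c=1/(48C_1)$, the hypothesis gives $3r(K+1)\le R/8$ and $R\ge48r$.

**The curve.** Let $\bar l=\lceil\log_2R\rceil$ and $r_l=2^lr$. Set $w_l=2^{-l/2}/24$ if $d\ge3$, and $w_l=1/(6\bar l)$ if $d=2$. Let $U_{l,i}$ be independent and uniform on the unit ball of $\mathbb R^k$, and define

$$\gamma(t)=\sum_{l=0}^{\bar l-1}w_lr_l\sum_{i\ge1}U_{l,i}\,\chi(t/r_l-i).$$

At most two terms of each level are nonzero at any $t$. Therefore $|\gamma'|\le6\sum_lw_l\le1$, and $\gamma\in\Gamma$.

For $x\ge0$, let $\mathcal F_x$ be generated by the $U_{l,i}$ with $(i-1)r_l\le x$. It determines $\gamma$ on $(-\infty,x]$.

Suppose $t\ge x+2r$, and let $l\le\bar l-1$ be the largest level with $2r_l\le t-x$. Then $\min(t-x,R)\le4r_l$. If $i$ is an integer nearest to $t/r_l$, then $\chi(t/r_l-i)=1$ and $(i-1)r_l\ge t-3r_l/2>x$. So $U_{l,i}$ is not among the generators of $\mathcal F_x$. Conditional on all the other coefficients, $\gamma(t)$ is uniform on a ball of radius $w_lr_l$. For any $z$ and $\rho$, it follows that

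$$\min(t-x,R)\;P\big(|z-\gamma(t)|\le6\rho\mid\mathcal F_x\big)\le4r_l\Big(\frac{6\rho}{w_lr_l}\Big)^k\le Cr\Big(\frac{\Lambda\rho}r\Big)^k.\tag{6}$$

The last step uses $2^{l(1-k/2)}\le1$ when $k\ge2$, and $\bar l\le2\log R$ when $k=1$.

**The frontier.** Fix the random numbers of the search, and treat its output as batch $K+1$, consisting of one probe of radius one. Say that a probe with center $(t,z)$ and radius $\rho$ *touches* if $|z-\gamma(t)|\le6\rho$. If it does not touch, then $|u|>4\rho\ge 4$ on its ball, so its answer is given by $\Phi_\infty$. In either case, its answer and whether it touches are determined by $\gamma$ on $(-\infty,t+r]$.

Set $x_0=0$. Let $x_m$ be the least multiple of $r$ that is at least $x_{m-1}+3r$ and at least $t+r$ for every touching probe in batch $m$.

For each nonnegative multiple $x$ of $r$, consider an auxiliary run of the search. In this run, probes with $t+r>x$ are declared not to touch and are answered from $\Phi_\infty$. All other probes are treated truthfully. If the search is undefined on the resulting answers, its remaining batches are taken to be empty. The auxiliary run is $\mathcal F_x$-measurable. Its frontiers increase strictly, so at most one of its batches starts from frontier $x$. Call that batch $B(x)$, and let $B(x)$ be empty if there is none.

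If the true run has $x_{m-1}=x$, every touching probe in its first $m-1$ batches has $t+r\le x$. By induction, the two runs agree on those batches. Hence batch $m$ of the true run is $B(x_{m-1})$.

**The total advance.** Let $\xi(x)$ be the sum of $\min(t-x,R)$ over the probes in $B(x)$ that truly touch and have $t\ge x+2r$. The batch $B(x)$ is $\mathcal F_x$-measurable and costs at most $Q$. So (6) gives

$$E\,\xi(x)\le Cr\Lambda^kQ/r^k=Cr/C_1^k\le r/40$$

when $C_1$ is large enough. The definition of the frontier gives

$$\min(x_m-x_{m-1},R)\le3r+\xi(x_{m-1}).$$

If the output lies in $A_\gamma$, then $x_{K+1}\ge R/4$. Summing the last inequality up to the first $m$ with $x_m\ge R/4$ yields

$$R/4\le3r(K+1)+\sum_{x\in\{0,r,2r,\dots\},\ x<R/4}\xi(x).$$

The sum must therefore be at least $R/8$. It has at most $R/(2r)$ terms, so its expectation is at most $R/80$. Markov's inequality completes the proof. ∎

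### Proof of Lemma 1

From (1), we have $H_\gamma(0)=\langle R\rangle\le R$ and

$$|t-R|-1\le H_\gamma(\theta)\le R+|\theta|+4 .\tag{7}$$

If $t<R/4$, the lower bound exceeds $R/2$. If $|u|>4$, then $H_\gamma\ge R$. This proves the second assertion.

Now let $H_\gamma(\theta)\le h$ and $32\le s\le h/2$. Suppose first that $|u|\le10s$. The interval $\{t':|t'-R|\le h-s-2\}$ has length at least $s$, and by (7) its distance from $t$ is at most $s+3$. It therefore contains an interval $I$ of length $s$ whose points are all within $3s$ of $t$. On the set

$$\{(t',z'):t'\in I,\ |z'-\gamma(t')|\le2\}$$

we have $H_\gamma\le|t'-R|+2\le h-s$. This set lies within $17s$ of $\theta$, and its volume is $s$ times a constant depending only on $d$.

Suppose next that $|u|>10s$. Since $|u|\le|z|+|t|\le2|\theta|$, we have $|\theta|>5s$. Also $h\ge H_\gamma(\theta)\ge R+|\theta|-1$. Consider the ball of radius $s$ centered at $(1-3s/|\theta|)\theta$, which lies within $4s$ of $\theta$. On this ball, (7) gives

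$$H_\gamma\le R+|\theta|-2s+4\le h-s .$$

In both cases, the volume condition holds once $\lambda$ is large enough in terms of $d$. ∎

### Proof of Theorem 2

**Lower bounds.** On the models defined after Lemma 1, an $M$-pass white noise algorithm is an $(M,2NJ)$-search. An unrestricted one is a $(2NM,J)$-search. By Lemma 1, success requires an output in $A_\gamma$ with probability at least $3/4$ for every $\gamma$. Theorem 1 now gives (2).

**Two estimates.** Let $Z$ be standard normal. The density of $\theta+sZ$ is at least $(2\pi)^{-d/2}e^{-\lambda^2/2}s^{-d}$ within distance $\lambda s$ of $\theta$. Put $c_1=(2\pi)^{-d/2}e^{-\lambda^2/2}/\lambda$. By Assumption 2,

$$P\{H(\theta+sZ)\le h-s\}\ge c_1s^{-k}\quad\text{if }H(\theta)\le h\text{ and }\lambda\le s\le h/2 .\tag{8}$$

We take $C_0=2/c_1$ in Assumption 3.

Next, consider one resampling step of Algorithm 1, and let $H_{\min}$ be the smallest value of $H$ among the proposals. By Assumption 1, a proposal with $H>H_{\min}+s_0/2$ has normalized weight at most $e^{2b-s_0/2}$. Hence

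$$P\Big\{\max_jH(\Theta_j)>H_{\min}+s_0/2\Big\}\le J^2e^{2b-s_0/2}\le R^{-3}.\tag{9}$$

**White noise.** Let $s=\min\{R/4,(c_1NJ)^{1/k}\}$, which is at least $s_0$. Assign the starting point $\theta_0=0$ a nominal log weight of $-R-b$. In pass $m+1$, draw all parameters independently from $\mathcal N(\theta_m,s^2I)$. Let $\theta_{m+1}$ be the parameter with the largest log weight seen so far, including the nominal one.

Let $h_m$ be $b$ minus the log weight of $\theta_m$. Then $H(\theta_m)\le h_m$, the sequence $h_m$ is nonincreasing, and $h_0=R+2b\le3R/2$.

Suppose $h_m>R/2$. By (8), with conditional probability at least $1-e^{-1}>1/2$, one of the $NJ$ weighted parameters in the next pass has $H\le h_m-s$. In that case

$$h_{m+1}\le h_m-s+2b\le h_m-s/2 .$$

The expected number of passes until $h_m\le R/2$ is thus at most $2\lceil2R/s\rceil$. By Markov's inequality, $8\lceil2R/s\rceil$ passes suffice with probability at least $3/4$.

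**Random walk.** Now let $s=\min\{R/4,(c_1J/2)^{1/k}\}$, which is again at least $s_0$. Take

$$\psi_i=\tfrac12\mathcal N(0,s_0^2I)+\tfrac12\mathcal N(0,s^2I),\qquad T=16\lceil R/s\rceil\le R .$$

Let $h_i$ be the larger of $R/2$ and $\max_jH(\Theta_j)$ after step $i$, so that $h_0\le R$.

By (8), some proposal at step $i$ has $H\le h_{i-1}-s_0$, except with probability

$$\exp(-c_1Js_0^{-k}/2)\le e^{-s_0}\le R^{-3}.$$

With probability at least $1-2R^{-2}\ge7/8$, neither this exception nor the one in (9) occurs at any step. On that event, $h_i$ is nonincreasing.

Call step $i$ *good* if some proposal has $H\le h_{i-1}-s$. On the same event, a good step gives $h_i\le\max(R/2,h_{i-1}-s/2)$, so $\lceil R/s\rceil$ good steps bring $h_i$ to $R/2$. By (8), each step is good with conditional probability at least $1/2$. By Markov's inequality, this many good steps occur by step $T$ with probability at least $7/8$.

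The algorithm therefore succeeds. Since $T\le C(1+RJ^{-1/k})$, this proves (3). ∎

### Proof of Theorem 3

Put $\sigma=\{c_1J/(3\log R)\}^{1/k}$, which is at least $s_0$, and let $h_0=R$. As long as $h_{i-1}\ge2s_0$, define

$$s_i=\min(\sigma,h_{i-1}/2),\qquad h_i=h_{i-1}-s_i/2 .$$

Each step either subtracts $\sigma/2$ from $h$ or multiplies it by $3/4$. This gives the stated bound on the number $T$ of steps. Since $s_i\ge s_0$, we also have $T\le R$.

Suppose all particles have $H\le h_{i-1}$ before step $i$. By (8), some proposal has $H\le h_{i-1}-s_i$, except with probability $\exp(-c_1J\sigma^{-k})=R^{-3}$. By (9), except with a further probability $R^{-3}$, all resampled particles then have

$$H\le h_{i-1}-s_i+s_0/2\le h_i .$$

The result follows by induction, since $h_T<2s_0$. ∎

### Proof of Theorem 4

We reproduce an $M$-pass algorithm on the family (1) by a batched search. We may assume $M\le R$. Put $Q_0=(N+1)J$. With probability at least $9/10$, all $MQ_0$ normal vectors have norm at most $z_*=C\sqrt{\log(RNJ)}$, where $z_*\ge1$. Set

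$$\rho=1+LQ_0^{1/k}z_*,\qquad Q=\rho^k\ge Q_0 .$$

The search draws all of the algorithm's random numbers in advance.

Consider a pass with $s\le Q_0^{1/k}$. On the event above, its parameters stay within $sz_*\sum_i\phi^i\le\rho-1$ of the center. One probe of radius $\rho$ supplies every answer for this pass.

Now consider a pass with $s>Q_0^{1/k}$. Conditional on $\gamma$, on the past and on its own first coordinate, each parameter satisfies $|z-\gamma(t)|\le6$ with probability at most $Cs^{-k}\le C/Q_0$. The expected number of touching parameters in the pass is therefore at most $C$.

We simulate this pass speculatively, in the manner of prefetching (Brockwell 2006). Complete the pass as if every remaining answer were given by $\Phi_\infty$, and submit the resulting parameters as one batch of unit probes. The computed parameters are correct up to and including the first time at which an answer differs from $\Phi_\infty$. Keep that part with its true answers, and repeat from there. Each repetition is caused by a new touch in the true run. So the number of batches is at most one more than the number of touches.

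By Markov's inequality, the total number of touches in such passes is at most $10CM$ with probability at least $9/10$. Thus, for every $\gamma$, a $(C'M,Q)$-search reproduces the output with probability at least $8/10$. If $C'M\le cR/(\Lambda\rho)$, Theorem 1 bounds the average success probability of the algorithm by $3/10$. Since this is less than $3/4$, the stated bound follows. ∎

### Proof of Theorem 5

We use (4) and (5). By taking the constant in $C\log N\le S\le N$ large, we may assume that $N$ is large, that $q\ge3200$ and that $60(S\log N)^{1/2}\le S/2$. Then

$$q^2\le N,\qquad 1/N\le\delta\le1/3200,\qquad \Delta\ge2 .$$

The log likelihood $\ell=N\log g$ is smooth, with a unique nondegenerate maximum of zero at $(R,\gamma(R))$. Also $\ell(0)=-Na\langle R\rangle\ge-S$.

**Part (b).** The functions (5) form a ridge family. Outside $A_\gamma$,

$$g\le\max\{e^{-a(3R/4-1)},N^{-2}\},$$

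and hence $\ell<-S/2$. From (4), $R\asymp N^{1/2}S^{1/4}(\log N)^{-3/4}$. Theorem 1 with $Q=2NJ'$ gives the claim.

**Test functions for part (a).** Let $v(t)=(R-|t-R|)/\Delta$, and define

$$F(y)=\begin{cases}y_+^2/200,&y\le10,\\ 1-(20-y)_+^2/200,&y\ge10.\end{cases}$$

Put $F_i(t)=F(v(t)-i)$ and $G_i=e^{-aR+(i+3)\delta}$. Write $\mathcal Af(t)=\frac12\int_{-1}^1f(t+\zeta)\,d\zeta$. For $-1\le i\le q-21$, we have $e^{-1}\le G_i\le1$ and $1-G_i\le q\delta$.

**Lemma 2** *For integers $-1\le i\le q-21$, the following inequalities hold pointwise:*

$$\mathcal A(GF_i)\ge e^\delta G_iF_i,\qquad \mathcal AG\le G_i+200q\delta F_{i+1}.$$

*Proof* Let $y=v(t)-i$. Since $2a\le\delta$, for $|\zeta|\le1$ we have

$$G_ie^{\delta(y-4)}\le G(t+\zeta)\le G_ie^{\delta(y-2)}.\tag{10}$$

If $y\le2$, this gives $\mathcal AG\le G_i$. If $y>2$, then $F_{i+1}\ge1/200$ and $\mathcal AG\le1\le G_i+q\delta$. This proves the second inequality.

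The first is trivial for $y\le0$. For $0<y\le9$, the point $t$ is more than one unit from $R$, and $v(t+\zeta)-i=y\pm\zeta/\Delta\le10$. The inequality $(y+w)_+^2\ge y^2+2yw+w_+^2$ then gives

$$\frac{\mathcal AF_i}{F_i}\ge1+\frac1{6\Delta^2y^2}=1+\frac{400\delta}{3y^2}.$$

The right side is at least $e^{5\delta}$ when $y\le5$, and at least one when $5\le y\le9$. In both ranges the claim follows from (10).

Finally, let $y\ge9$, so that $F_i\ge0.405$. The function $F_i$ is constant near $t=R$. Its derivative is therefore Lipschitz, with $F_i''\ge-1/(100\Delta^2)$ almost everywhere. Hence

$$\mathcal AF_i\ge F_i-\frac1{600\Delta^2}=F_i-\frac{4\delta}3\ge e^{-4\delta}F_i .$$

Since (10) supplies a factor of at least $e^{5\delta}$, the claim follows. ∎

**One filtering step.** Let $\theta_{n,j}=(t_{n,j},z_{n,j})$ be the proposals at time $n$, with displacements $u_{n,j}$, and put $\theta_{0,j}=0$. Define

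$$W_n=\sum_jg(\theta_{n,j}),\qquad V_n^i=\sum_j\omega(u_{n,j})G(t_{n,j})F_i(t_{n,j}),\qquad p_n^i=V_n^i/W_n\le1 .$$

Write $E_n$ for expectation given the proposals up to time $n$. Under this conditioning the next proposals are independent. Each chooses parent $j$ with probability $g(\theta_{n,j})/W_n$ and adds an increment.

Let $\bar\omega$ be the integral of $\omega$ divided by the volume of a ball of radius 9 in $\mathbb R^k$. Then $e^{-4}(2/9)^k\le\bar\omega\le1$. Given its parent and its first coordinate, a proposal has displacement uniform on a ball of radius 9. If the parent has $|u|<4$, the center of that ball has norm below 5, so the ball covers the support of $\omega$. The conditional mean of $\omega$ is then exactly $\bar\omega$, whatever the shape of $\gamma$. For any other parent it is at most $\bar\omega$. Lemma 2 now yields

$$E_nV_{n+1}^i\ge J\bar\omega G_ie^\delta p_n^i,\tag{11}$$

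$$E_nW_{n+1}\le J\bar\omega\Big\{G_i+200q\delta\Big(p_n^{i+1}+\frac J{N^2W_n}\Big)\Big\}+\frac J{N^2}.\tag{12}$$

Put $p_*=1/(2200q)$ and $m_0=e^{-4}J\bar\omega p_*$. Suppose $p_n^{i+1}<p_*$ and $W_n\ge m_0/2$. Then $200q\delta p_n^{i+1}\le G_i\delta/4$. The two terms in (12) that contain $N^{-2}$ total at most $CJ\delta/N$, because $q^2\le N$ and $\delta\ge1/N$. For large $N$, we conclude that

$$E_nW_{n+1}\le J\bar\omega G_ie^{\delta/2}.\tag{13}$$

**Monte Carlo errors.** Let $T=\lceil4\delta^{-1}\log N\rceil$. By (4), $qT\le N$. For each of the sequences $D=W$ and $D=V^i$, $-1\le i\le q-21$, define

$$e_{n+1}(D)=D_{n+1}/E_nD_{n+1}-1$$

if $E_nD_{n+1}\ge m_0$, and $e_{n+1}(D)=0$ otherwise.

A sum $D$ of independent $[0,1]$-valued variables with mean $m$ satisfies $Ee^{\beta(D-m)}\le e^{m\beta^2}$ for $|\beta|\le1$. Thus

$$E_n\exp\{\alpha e_{n+1}(D)\}\le\exp(\alpha^2/m_0)\qquad\text{for }|\alpha|\le m_0 .$$

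Taking $\alpha=\pm m_0/(2\sqrt T)$ shows that a given error exceeds $T^{-1/2}$ in absolute value with probability at most $2e^{-m_0/(4T)}$. Taking $\alpha=\pm m_0/(2T)$ and iterating gives the same bound for the probability that a given sum of at most $T$ consecutive errors exceeds one in absolute value.

We have $m_0/T\ge cJ/(qT)\ge cJ/N$, and there are at most $2qN^2$ such events. When $J\ge CN\log N$, with probability at least $1-1/(2N)$ none of them occurs. Call this event $\mathcal E$.

**Advancing one stage.** On $\mathcal E$, suppose that $p_n^i\ge p_*$ and $W_n\ge m_0/2$, where $i\le q-21$ and $n+T\le N$. We claim that $p_{n'}^{i+1}\ge p_*$ and $W_{n'}\ge m_0/2$ for some $n'\in[n,n+T]$.

We show by induction on $l\le T$ that, if $p^{i+1}<p_*$ at times $n,\dots,n+l-1$, then $W_{n+l}\ge m_0/2$ and

$$\log\frac{p_{n+l}^i}{p_*}\ge\frac{l\delta}2+\sum_{m=n+1}^{n+l}\big\{e_m(V^i)-e_m(V^i)^2-e_m(W)\big\}\ge\frac{l\delta}2-3 .\tag{14}$$

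The case $l=0$ holds by hypothesis. Suppose (14) holds at some $l<T$. Then (11) shows that the next conditional mean of $V^i$ is at least $m_0$. The same holds for $W$, since $W\ge V^i$. The next errors are therefore the true relative errors, and on $\mathcal E$ they are at most $1/2$ in absolute value. In particular, $W_{n+l+1}\ge m_0/2$.

If $p^{i+1}_{n+l}<p_*$, then (11) and (13) show that the ratio of these two conditional means is at least $e^{\delta/2}p^i_{n+l}$. The inequalities $w-w^2\le\log(1+w)\le w$, valid for $|w|\le1/2$, give the first bound in (14) at $l+1$. The second follows from the definition of $\mathcal E$. This completes the induction.

At $l=T$, (14) would give $p_{n+T}^i\ge e^{-3}p_*N^2>1$, which is impossible. So $p^{i+1}$ reaches $p_*$ before time $n+T$, and the claim holds at the first such time.

**Reaching the top.** Initially, $p_0^{-1}=F(1)=1/200\ge p_*$ and $W_0\ge J/e\ge m_0/2$. Apply the claim successively for $i=-1,\dots,q-21$. On $\mathcal E$, the first time $\nu$ with $p_\nu^{q-20}\ge p_*$ satisfies $\nu\le(q-19)T\le N-1$.

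The time $\nu$ is a stopping time, and $F_{q-20}$ vanishes unless $|t-R|<20\Delta$. Given the history up to $\nu<N$, each proposal at time $\nu+1$ therefore satisfies

$$|u|\le2,\qquad |t-R|\le20\Delta+1$$

with probability at least $p_*(2/9)^k$. The probability that none does so is at most $e^{-cJ/q}\le1/(2N)$.

Such a proposal has $\log g\ge-a(20\Delta+5)\ge-25\delta$. The weights equal $g$, so with probability at least $1-1/N$ the proposal with the largest weight satisfies

$$\ell(\hat\theta)\ge-25N\delta=-25S/q\ge-60\,(S\log N)^{1/2}.\qquad∎$$
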